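\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cI{\dot{\mathcal{I}}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cX{\mathcal{X}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\bH{\mathbb{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Accelerating sampling beyond the large amplitude limit of a flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
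\maketitle

\begin{abstract}
When a drift $Av$ preserving the Gibbs measure is added to Langevin dynamics, the spectral gap $m_A$ tends to a number $r(v)$ as $A\to\infty$. We ask how much better a finite amplitude can be. For every target in dimension $d\ge2$, we construct smooth flows for which $m_A/r(v)$ is arbitrarily large at some amplitude. On the other hand, the mean of the gap over the amplitudes in $[0,A]$ always increases to $r(v)$, and $m_A/r(v)$ is bounded by a mixture of dilates of $\frac A2\log\bigl|\frac{A+1}{A-1}\bigr|$. For $d\ge3$ every such mixture is attained in the limit. It follows that a flow can beat its limiting rate by a large factor $K$ on a set of amplitudes of logarithmic measure $(8+o(1))e^{-2K}$, and on no larger set.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\pi\propto e^{-U}$ be a probability density on $\Omega=\T^d$ or $\R^d$. One can draw samples from $\pi$ by running the diffusion
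\begin{equation}\label{eq:sde}
dX_t=Av(X_t)\,dt-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi v)=0 .
\end{equation}
Neither the flow $v$ nor its amplitude $A$ affects the invariant measure, so both can be chosen to speed up convergence. From a warm start, the worst-case exponential decay rate of the relative entropy is $2m_A$, where $m_A$ is the spectral gap of \eqref{eq:sde}.

Hwang, Hwang-Ma and Sheu \cite{HHS93,HHS05} showed that $m_A\ge m_0$. Much of the later theory concerns large amplitudes. Constantin, Kiselev, Ryzhik and Zlato\v s \cite{CKRZ} proved that relaxation becomes arbitrarily fast as $A\to\infty$ exactly when $v\cdot\nabla$ has no nonconstant $H^1$ eigenfunction. On compact manifolds, Franke, Hwang, Pai and Sheu \cite{FHPS} identified the limit of $m_A$ as
\begin{equation}\label{eq:r}
r(v)=\inf\left\{\frac{\int|\nabla\phi|^2d\pi}{\int|\phi|^2d\pi}:\ 0\ne\phi\in H^1(\pi),\ \int\phi\,d\pi=0,\ v\cdot\nabla\phi=i\mu\phi\text{ for some }\mu\in\R\right\}.
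\end{equation}
Feng, Li, Liu and Xu \cite{FLLX} carried this over to Gibbs measures and showed that the resolvent quantity $\Psi_A$ of Wei \cite{Wei} has the same limit. They proposed to rate a flow by $r(v)$, and constructed \textbf{asymptotic relaxation enhancing} sequences, those with $r(v_n)\to\infty$. Other recent work treats the large drift limit for time averages \cite{SW} and samplers driven by time-dependent flows \cite{CFIN,GHT}.

Is $r(v)$ the best rate that the flow $v$ can give? For related quantities, infinite amplitude is indeed best. The principal Dirichlet eigenvalue never exceeds its large amplitude limit, by a theorem of Berestycki, Hamel and Nadirashvili \cite{BHN}, and it is monotone in $A$ (see \cite{LL}). The asymptotic variance of time averages is also monotone \cite{HNW}. The spectral gap is different: Gaussian examples show that it need not be monotone and can be optimal at a finite amplitude (see \cite{HHS93} and the discussion in \cite{HNW}). We are not aware of any result on how large this \textbf{overshoot} can be for a given target, or on how many amplitudes can produce it. We answer both questions. The answer is governed by the function
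\begin{equation}\label{eq:F}
F(x)=\frac x2\log\left|\frac{x+1}{x-1}\right|,\qquad F(1)=\infty,\quad F(\infty)=1,
\end{equation}
and by its mixtures $F_\omega(A)=\int F(A/a)\,\omega(da)$, where $\omega$ is a probability measure on $[0,\infty)$.

Our results are the following.
\begin{enumerate}
\item \textbf{The overshoot is unbounded.} For every target in dimension $d\ge2$ and every $K$, there is a smooth compactly supported flow with $m_1>Kr(v)$ (Theorem \ref{thm:unbounded}).

\item \textbf{There is no overshoot on average.} For every flow, $\frac1A\int_0^Am_a\,da$ is nondecreasing in $A$ and tends to $r(v)$ (Theorem \ref{thm:upper}).

\item \textbf{The sharp envelope.} If $r(v)<\infty$, there is an $\omega$ such that $m_A\le r(v)F_\omega(A)$ for all $A$ (Theorem \ref{thm:upper}). Conversely, for every target in dimension $d\ge3$, each $F_\omega$ is a limit of ratios $m_A/r(v)$ (Theorem \ref{thm:sharp}).

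\item \textbf{The precision required.} For $d\ge3$, the supremum over flows of the measure of $\{A:m_A>Kr(v)\}$ with respect to $dA/A$ is $(8+o(1))e^{-2K}$ as $K\to\infty$ (Corollary \ref{cor:sharp}).
\end{enumerate}

For the upper bounds we let $A$ be complex. Then $m_A/A$ extends to a positive superharmonic function, by Vesentini's theorem \cite{Ves}, and $r(v)$ turns out to be the total mass in its Riesz representation. Analyticity in the amplitude has long been used for effective diffusivities \cite{AM}.

For the lower bounds we build flows that behave like finite networks of stirred tanks. Transplanting a spectrum from a graph goes back to Colin de Verdi\`ere \cite{CdV}. Our networks have two ingredients. One is the counterflow heat exchanger \cite{KL}, whose classical transmission coefficient is the Blaschke factor that is extremal in the upper bound. The other is a renewal loop that keeps time for a long while and yet has no slow eigenvalue. Other Markov chains with a large gap and a long transient appear in \cite{MS}.

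Section \ref{sec:setup} fixes the notation. The upper bounds are proved in Section \ref{sec:upper}, and the flows are constructed in Section \ref{sec:flows}.

\section{Setup and preliminaries}\label{sec:setup}

The following assumption is in force throughout.

\begin{assumption}
We have $d\ge2$, the potential $U$ is smooth, and the embedding $H^1(\pi)\hookrightarrow L^2(\pi)$ is compact.
\end{assumption}

Compactness is automatic on $\T^d$. On $\R^d$ it follows from the condition $\frac12|\nabla U|^2-\Delta U\to\infty$ used in \cite{FLLX}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the complex space $L^2(\pi)$, and $\cX$ for its subspace of mean zero functions.

A \emph{flow} is a smooth real vector field $v$ with $\nabla\cdot(\pi v)=0$ and $\||v|f\|\le C\|f\|_{H^1(\pi)}$. The last condition holds for bounded fields, and for linear fields when $\pi$ is Gaussian. Set
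\[
\cE(f,g)=\int\nabla f\cdot\nabla\bar g\,d\pi,\qquad \cE(f)=\cE(f,f),\qquad \cB_v(f,g)=\int(v\cdot\nabla f)\,\bar g\,d\pi .
\]
The form $\cB_v$ is bounded on $H^1(\pi)$ and skew, that is, $\cB_v(f,g)=-\overline{\cB_v(g,f)}$. As in \cite{FLLX}, $\cI(v)$ denotes the set of functions $\phi$ in \eqref{eq:r}. If it is empty, then $r(v)=\infty$. The Poincar\'e inequality gives $r(v)>0$.

\subsection{The spectral gap and the relative entropy}

The density $q$ of the law of $X_t$ with respect to $\pi$ solves $\partial_tq=\cL_Aq$, where
\[
\cL_A=\Delta-\nabla U\cdot\nabla-Av\cdot\nabla .
\]
An \emph{eigenpair} $(\lambda,f)$ of $-\cL_A$ consists of $\lambda\in\mathbb C$ and $f\in H^1(\pi)\cap\cX$ with $\|f\|=1$ and
\begin{equation}\label{eq:eig}
\cE(f,g)+A\cB_v(f,g)=\lambda\langle f,g\rangle\qquad\text{for all }g\in H^1(\pi).
\end{equation}
Taking $g=f$ gives $\re\lambda=\cE(f)$. The spectral gap $m_A=m_A(v)$ is the infimum of $\re\lambda$ over all eigenpairs. The semigroup is analytic and compact, so a finite infimum is attained, and
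\begin{equation}\label{eq:growth}
m_A=-\lim_{t\to\infty}\frac1t\log\|e^{t\cL_A}\|_{\cX\to\cX}.
\end{equation}

For a warm start $0<c_1\le q(0)\le c_2$, the relative entropy $H(t)=\int q\log q\,d\pi$ is comparable to $\|q(t)-1\|^2$ \cite[Section 2.2]{FLLX}. Hence $H(t)\le C_\delta e^{-2(m_A-\delta)t}$ for every $\delta>0$. Conversely, $H(t)\ge ce^{-2m_At}$ if $q(0)-1$ is not orthogonal to a slowest eigenfunction of the adjoint. Thus $2m_A$ is exactly the worst-case entropy decay rate over warm starts.

\subsection{Large amplitudes}

We will use the following standard compactness argument twice (compare \cite{BHN,FHPS,FLLX}).

\begin{lemma}\label{lem:compact}
Let $v_0,w$ be flows, let $\alpha_n\in\R$ be bounded, and let $M_n\to\infty$. Let $(\lambda_n,f_n)$ be eigenpairs for the drift $\alpha_nv_0+M_nw$, with $\re\lambda_n$ bounded. Then a subsequence of $f_n$ converges in $L^2(\pi)$ to some $\phi\in\cI(w)$ with $\cE(\phi)\le\liminf\re\lambda_n$. In particular, $\liminf_{A\to\infty}m_A(v)\ge r(v)$ for every flow $v$.
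\end{lemma}

\begin{proof}
We have $\cE(f_n)=\re\lambda_n$. Along a subsequence realizing the lower limit, $f_n\to\phi$ weakly in $H^1(\pi)$ and strongly in $L^2(\pi)$. So $\phi\in\cX$, $\|\phi\|=1$, and the bound on $\cE(\phi)$ holds. Divide the eigenvalue equation by $M_n$. The choice $g=\phi$ shows that $\lambda_n/M_n$ converges, and its limit $i\mu$ is imaginary. General $g$ then gives $w\cdot\nabla\phi=i\mu\phi$.
\end{proof}

\section{How far the gap can exceed its limit}\label{sec:upper}

\subsection{Short times}

At no amplitude can the dynamics destroy an $H^1$ eigenfunction of the flow quickly.

\begin{lemma}\label{lem:short}
If $\phi\in\cI(v)$ and $\|\phi\|=1$, then $|\langle e^{t\cL_A}\phi,\phi\rangle|\ge1-t\,\cE(\phi)$ for all $A,t>0$.
\end{lemma}

\begin{proof}
Let $v\cdot\nabla\phi=i\mu\phi$. The form $\cB'(f,g)=\cB_v(f,g)-i\mu\langle f,g\rangle$ is skew, and it vanishes when either argument is $\phi$. The function $f(t)=e^{iA\mu t}e^{t\cL_A}\phi$ solves
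\begin{equation}\label{eq:rot}
\langle f',g\rangle+\cE(f,g)+A\cB'(f,g)=0 .
\end{equation}
Take $g=2\phi-f$ and keep the real part. This gives
\[
\frac d{dt}\Bigl(\re\langle f,\phi\rangle-\frac12\|f-\phi\|^2\Bigr)=\cE(f)-2\re\cE(f,\phi)\ge-\cE(\phi).
\]
Integrating from $0$ to $t$ proves the claim.
\end{proof}

\begin{remark}\label{rem:psi}
The quantity $\Psi_A=\inf\{\|(\cL_A-iy)f\|:y\in\R,\ f\in D(\cL_A)\cap\cX,\ \|f\|=1\}$ never overshoots. Indeed, let $f\in H^1(\pi)\cap\cX$ solve $\cE(f,g)+A\cB'(f,g)=\langle\phi,g\rangle$. Then $\cE(f)\le\|f\|$ and $\cE(f,\phi)=1$, so $1\le\cE(\phi)\|f\|$. Hence $\Psi_A\le1/\|f\|\le\cE(\phi)$, and $\Psi_A\le r(v)$ for all $A$. The resolvent method of \cite{Wei,FLLX} therefore cannot detect the effect studied here.
\end{remark}

\begin{remark}\label{rem:weak}
Let $\kappa_1\le\kappa_2$ be the two lowest eigenvalues of $-\cL_0$ on $\cX$. If $2r(v)<\kappa_1+\kappa_2$, then $m_A\le r(v)$ for all $A$. To see this, take any normalized $\phi\in\cI(v)$ with $2\cE(\phi)\le\kappa_1+\kappa_2$, and write $f(t)=\alpha\phi+h$ with $h\perp\phi$. Ky Fan's inequality gives $\cE(h)\ge\cE(\phi)\|h\|^2$. Testing \eqref{eq:rot} with $\alpha\phi-h$, we find that $y=|\alpha|^2-\|h\|^2$ satisfies $y'\ge-2\cE(\phi)y$. So $\|f(t)\|\ge e^{-t\cE(\phi)}$.
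\end{remark}

\subsection{Superharmonic functions on a half-plane}

For a function $M\ge0$ on $(0,\infty)$, write $\overline M(A)=\frac1A\int_0^AM(a)\,da$ for its running mean. The function $F$ in \eqref{eq:F} increases on $(0,1)$. For $x>1$ it equals $\sum_{j\ge0}x^{-2j}/(2j+1)$, so there it decreases and satisfies $1<F(x)<(1-x^{-2})^{-1}$. Differentiation confirms that $\overline F(x)=\frac12+\frac12(1-x^{-2})F(x)$. Consequently
\begin{equation}\label{eq:Fbar}
\overline F\le\min(1,F),\qquad 1-\overline F(x)=O(x^{-2})\quad\text{as }x\to\infty .
\end{equation}

\begin{lemma}\label{lem:pot}
Let $u\not\equiv\infty$ be nonnegative and superharmonic on $\bH=\{\re z>0\}$, and put $M(A)=Au(A)$ for $A>0$. Then $\overline M$ is nondecreasing and $\overline M\le M$. If $\rho=\lim_{A\to\infty}\overline M(A)$ lies in $(0,\infty)$, then $M\le\rho F_\omega$ for some probability measure $\omega$ on $[0,\infty)$.
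\end{lemma}

\begin{proof}
Let $G(z,\zeta)=\log|(z+\bar\zeta)/(z-\zeta)|$ be the Green function of $\bH$. By the theorems of Riesz and Herglotz \cite[Chapters 1 and 4]{AG}, there are $c\ge0$ and positive measures $\nu_1,\nu_2$ such that
\[
u(z)=c\re z+\int_{\bH}G(z,\zeta)\,\nu_1(d\zeta)+\int_{i\R}\frac{\re z}{|z-\zeta|^2}\,\nu_2(d\zeta)\qquad\text{for all }z\in\bH .
\]
With $\nu=2\re\zeta\cdot\nu_1+\nu_2$, this reads
\begin{equation}\label{eq:rep}
M(A)=cA^2+\int\Gamma(A,\zeta)\,\nu(d\zeta),\qquad
\Gamma(A,\zeta)=\frac{A}{2\re\zeta}\artanh\frac{2A\re\zeta}{A^2+|\zeta|^2}.
\end{equation}
Here $\Gamma=A^2/(A^2+|\zeta|^2)$ when $\re\zeta=0$. For fixed $|\zeta|$, the kernel increases with $\re\zeta$. Therefore
\begin{equation}\label{eq:sandwich}
\frac{A^2}{A^2+|\zeta|^2}\le\Gamma(A,\zeta)\le F(A/|\zeta|),
\end{equation}
with equality on the right for real $\zeta$.

We claim that $\overline\Gamma\le\Gamma$, where the mean is taken in the first variable. For $\re\zeta=0$ this holds because $\Gamma$ is nondecreasing in $A$. For $\zeta\in\bH$, fix $A$ and consider
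\[
h(\zeta)=2\re\zeta\,\bigl(\Gamma-\overline\Gamma\bigr)(A,\zeta)=AG(A,\zeta)-\frac1A\int_0^AaG(a,\zeta)\,da .
\]
The last integral is continuous on the closed half-plane. The function $h$ is harmonic in $\bH\setminus(0,A]$, vanishes on $i\R$ and at infinity, and is nonnegative on $(0,A]$ by \eqref{eq:Fbar}. The minimum principle gives $h\ge0$, as claimed.

Since $\partial_A\overline\Gamma=(\Gamma-\overline\Gamma)/A$, the mean $\overline\Gamma$ is nondecreasing in $A$. By \eqref{eq:sandwich} its limit is $1$. Integrating against $\nu$ proves the first two assertions. If $\rho<\infty$, then $c=0$, and $\nu$ has total mass $\rho$ by monotone convergence. Let $\omega$ be the image of $\nu/\rho$ under $\zeta\mapsto|\zeta|$, and use \eqref{eq:sandwich} in \eqref{eq:rep}.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Let $v$ be a flow.
\begin{enumerate}[(i)]
\item The mean $\overline m(A)=\frac1A\int_0^Am_a\,da$ is nondecreasing, and it tends to $r(v)$ as $A\to\infty$.
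\item If $r(v)<\infty$, there is a probability measure $\omega$ on $[0,\infty)$ such that
\[
m_A\le r(v)F_\omega(A)\qquad\text{for all }A>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $z\in\bH$, the form $z^{-1}\cE+\cB_v$ is bounded on $H^1(\pi)\cap\cX$. It is also coercive, since its real part is $\re(1/z)\,\cE$. The associated operators $T_z$ on $\cX$ form a holomorphic family of type (B). Hence $e^{-tT_z}$ is a contraction that depends holomorphically on $z$ in operator norm \cite[Sections VII.4 and IX.2]{Kato}.

Vesentini's theorem states that the logarithm of the spectral radius of a holomorphic family of bounded operators is subharmonic or identically $-\infty$ (see \cite{Ves} or \cite[Section 6.4]{Ran}). So
\[
u(z)=-\log\bigl(\text{spectral radius of }e^{-T_z}\bigr)
\]
is nonnegative and superharmonic, or identically $\infty$. For $A>0$ we have $AT_A=-\cL_A$, and \eqref{eq:growth} gives $Au(A)=m_A$.

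We next show that $\overline m\le r(v)$. Let $\phi\in\cI(v)$ with $\|\phi\|=1$. For $t>0$ set
\[
u_t(z)=-\frac1t\log|\langle e^{-tT_z}\phi,\phi\rangle|,\qquad M_t(A)=Au_t(A).
\]
By Lemma \ref{lem:short}, $M_t(A)\le-\frac At\log\bigl(1-t\cE(\phi)/A\bigr)$ for large $A$. The right side tends to $\cE(\phi)$ as $A\to\infty$. The function $u_t$ is nonnegative and superharmonic, so Lemma \ref{lem:pot} gives $\overline{M_t}(A)\le\cE(\phi)$ for \emph{every} $A$ and $t$. By \eqref{eq:growth}, $m_a\le\liminf_{t\to\infty}M_t(a)$. Fatou's lemma now yields $\overline m(A)\le\cE(\phi)$, and we take the infimum over $\phi$.

Together with Lemma \ref{lem:compact}, this shows that $\overline m(A)\to r(v)$. If $u\equiv\infty$, then $r(v)=\infty$ and there is nothing more to prove. Otherwise we apply Lemma \ref{lem:pot} to $u$, with $\rho=r(v)$.
\end{proof}

Rescaling $v$ rescales the amplitude, so the natural measure on amplitudes is $dA/A$.

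\begin{corollary}\label{cor:upper}
Let $y_0>0$ solve $y_0\tanh y_0=1$. For every flow with $r(v)<\infty$,
\begin{align}
\int_0^\infty\Bigl(\frac{m_A}{r(v)}-1\Bigr)_+\frac{dA}A&\le\log\sinh y_0=0.41\ldots,\label{eq:total}\\
\int_{\{m_A>Kr(v)\}}\frac{dA}A&\le(8+o(1))\,e^{-2K}\qquad\text{as }K\to\infty .\label{eq:window}
\end{align}
The term $o(1)$ depends only on $K$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:upper}(ii) and Jensen's inequality, the left side of \eqref{eq:total} is at most $\int_0^\infty(F(x)-1)_+\,dx/x$. We have $F(x)>1$ exactly when $x>\tanh y_0$. A continuous antiderivative of $(F(x)-1)/x$ is $F(x)+\frac12\log|1-x^{-2}|$. So the integral equals $\log\sinh y_0$.

For \eqref{eq:window} we adapt the classical proof that a subset of the line has capacity at least a quarter of its length \cite[Section 5.3]{Ran}. Given $\eta>0$, choose $\delta>0$ such that
\begin{equation}\label{eq:logpole}
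\Bigl|F(e^t)-\frac12\log\frac2{|t|}\Bigr|\le\eta\qquad\text{for }0<|t|\le\delta .
\end{equation}
Since $F$ is monotone on each side of $1$, we get $F(e^t)\le\frac12\log\bigl(2/\min(|t|,\delta)\bigr)+\eta$ for all $t\in(-\infty,\infty]$.

Let $E$ be a Borel subset of $\{t:m_{e^t}>Kr(v)\}$ of length $l\in(0,\delta]$. The map $\psi(t)=|E\cap(-\infty,t)|$ sends Lebesgue measure on $E$ to Lebesgue measure on $[0,l]$, and $|\psi(t)-\psi(s)|\le\min(|t-s|,\delta)$. For $t\in E$ we therefore have
\[
K<F_\omega(e^t)\le\eta+\frac12\int\log\frac{2}{|\psi(t)-\psi(\log a)|}\,\omega(da).
\]
The arcsine density $\varrho$ on $[0,l]$ satisfies
\begin{equation}\label{eq:arcsine}
\int_0^l\log|y-y'|\,\varrho(y)\,dy=\log(l/4)\qquad\text{for all }y'\in[0,l].
\end{equation}
Integrating over $E$ against $\varrho(\psi(t))\,dt$ gives $K\le\eta+\frac12\log(8/l)$, that is, $l\le8e^{2\eta-2K}$. For large $K$ this excludes $l=\delta$, so the bound applies to the whole set.
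\end{proof}

\section{Flows that overshoot}\label{sec:flows}

We first solve the problem for finite networks, and then turn the networks into flows. Several limits are taken in succession. For functions of $A\in(0,\infty)$, we write $h_n\succeq h$ if
\[
\liminf_{n\to\infty}h_n(A_n)\ge h(A)\qquad\text{whenever }A_n\to A\in(0,\infty).
\]
This relation preserves strict lower bounds. Namely, if $\gamma$ is continuous on a compact set $I\subset(0,\infty)$ and $h>\gamma$ on $I$, then $h_n>\gamma$ on $I$ for all large $n$.

\subsection{Networks of tanks}

\begin{definition}
A network $\cN$ is a finite connected simple graph with the following data.
\begin{enumerate}[(i)]
\item Each vertex $i$ has a mass $\pi_i\ge0$ and a side $\sigma_i\in\{-1,1\}$. The masses sum to $1$, and both sides have positive mass.
\item Each edge within a side is a pipe. It is directed, say from $i$ to $j$, and carries a flux $J_{ij}>0$. At every vertex the incoming and outgoing fluxes are equal.
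\item Each edge between the sides is a window, with a conductance $C_{ij}=C_{ji}>0$.
\end{enumerate}
All other $J_{ij}$ and $C_{ij}$ are zero.
\end{definition}

An eigenpair of $\cN$ at amplitude $A$ is a solution of
\begin{equation}\label{eq:net}
\sum_i(AJ_{ij}+C_{ij})(f_j-f_i)=\lambda\pi_jf_j\quad\text{for all }j,\qquad \sum_j\pi_jf_j=0,\qquad\sum_j\pi_j|f_j|^2=1 .
\end{equation}
Let $m_A(\cN)$ be the infimum of $\re\lambda$ over these eigenpairs. No fluid passes between the sides, so $\sigma$ plays the role of a first integral. We denote its Rayleigh quotient by
\[
R(\cN)=\frac{4\sum_{\text{windows }\{i,j\}}C_{ij}}{1-(\sum_i\pi_i\sigma_i)^2}.
\]

\subsection{Counterflow exchangers on a renewal loop}

Take two pipes with the same flux $J$, one on each side. To insert an \emph{exchanger} with parameters $a>0$ and $n\in\mathbb N$, subdivide each pipe by $n$ vertices of zero mass. Then join the $l$-th new vertex of one pipe to the $(n+1-l)$-th new vertex of the other by a window of conductance $aJ/n$. The inlets are the two vertices preceding the new ones. The outlets are the last new vertex on each pipe.

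\begin{lemma}\label{lem:exch}
For every solution of \eqref{eq:net}, the sum of the two outlet values equals the sum of the inlet values. The difference of the outlet values equals the difference of the inlet values times
\[
b_{a,n}(A)=\frac{A-a+a/n}{A+a+a/n}\in(-1,1).
\]
\end{lemma}

\begin{proof}
Let $x_0,x_1,\dots,x_n$ be the values along the first pipe and $y_{n+1},y_n,\dots,y_1$ those along the second, both starting at the inlet. With $c=a/n$, the equations at the new vertices are
\[
A(x_l-x_{l-1})+c(x_l-y_l)=0,\qquad A(y_l-y_{l+1})+c(y_l-x_l)=0,\qquad 1\le l\le n .
\]
Adding them shows that $\Delta=x_l-y_{l+1}$ is the same for $l=0,\dots,n$. In particular $x_n+y_1=x_0+y_{n+1}$. The first equation becomes $(A+c)(x_l-x_{l-1})=-c\Delta$. So $x_0-x_n=s\Delta$ with $s=a/(A+c)$. Hence $x_0-y_{n+1}=(1+s)\Delta$ and $x_n-y_1=(1-s)\Delta$, and $(1-s)/(1+s)=b_{a,n}(A)$.
\end{proof}

As $n\to\infty$, this coefficient tends to the Blaschke factor $(A-a)/(A+a)$. To exploit it, we want the fluid to meet exchangers at regular times. A plain cycle of tanks does not work, because the position along the cycle is itself a slow mode. We use instead a loop of variable length, built from the generating function of permutations without long cycles. It is a discrete form of Dickman's function (see \cite{ABT}).

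\begin{lemma}\label{lem:dickman}
For every $N\ge2$ there are $L>N$ and numbers
\[
1=p_0=\dots=p_N>p_{N+1}>\dots>p_L>0
\]
such that $\sum_{k=0}^Lp_k\zeta^k$ has no zero with $|\zeta|\le2$.
\end{lemma}

\begin{proof}
Let $p_k>0$ be the Taylor coefficients of $\exp(\sum_{j=1}^N\zeta^j/j)$. Differentiation gives $kp_k=\sum_{j=1}^{\min(k,N)}p_{k-j}$. Thus $p_k=1$ for $k\le N$, and $k(p_k-p_{k-1})=-p_{k-N-1}<0$ for $k>N$. The partial sums converge uniformly on $|\zeta|\le2$ to a function without zeros, so any large $L$ will do.
\end{proof}

From now on put $p_{L+1}=0$ and $Z=\sum_{k\le L}p_k$. The \emph{renewal loop} has vertices $0,\dots,L$ with masses $p_k/2Z$. It has the pipes
\[
k-1\to k\ \text{ with flux }\frac{p_k}{2Z}\quad(1\le k\le L),\qquad
k\to0\ \text{ with flux }\frac{p_k-p_{k+1}}{2Z}\quad(N\le k\le L).
\]
The fluxes balance at every vertex. Place one copy of the loop on each side. Choose a nonempty set $S\subset\{1,\dots,L\}$, numbers $a_1,\dots,a_q>0$ and an integer $n$. For every $k\in S$, insert into the two pipes $k-1\to k$ a series of $q$ exchangers with parameters $(a_1,n),\dots,(a_q,n)$. This defines a network $\cN$ with
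\begin{equation}\label{eq:Rnet}
R(\cN)=\frac2Z\sum_{k\in S}p_k\sum_{j=1}^qa_j .
\end{equation}

\begin{lemma}\label{lem:netgap}
Let $b(A)=\prod_jb_{a_j,n}(A)$ and $s(k)=\#(S\cap[1,k])$. Suppose that $\vartheta>0$ and that $s(k)\ge\vartheta(k+1)$ for $N\le k\le L$. Then
\[
m_A(\cN)\ge A\min\bigl(\tfrac12,\ 1-|b(A)|^{\vartheta}\bigr).
\]
\end{lemma}

\begin{proof}
Take an eigenpair and put $\xi=1-\lambda/A$. It suffices to show that $|\xi|\le\max(\frac12,|b(A)|^\vartheta)$, and we may assume $\xi\ne0$. Let $f_k^\pm$ be the values at the two copies of the vertex $k$. At least one of the vectors $f^++f^-$ and $f^+-f^-$ is nonzero. Call it $x$, and let $\beta=1$ for the sum and $\beta=b(A)$ for the difference. By \eqref{eq:net} and Lemma \ref{lem:exch},
\[
\xi x_k=\beta^{\,s(k)-s(k-1)}x_{k-1}\quad(1\le k\le L),\qquad \xi x_0=\sum_{k=N}^L(p_k-p_{k+1})x_k ,
\]
with the convention $0^0=1$. Hence $x_k=\beta^{s(k)}\xi^{-k}x_0$. So $x_0\ne0$, and
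\begin{equation}\label{eq:char}
\sum_{k=N}^L(p_k-p_{k+1})\,\beta^{s(k)}\,\xi^{-k-1}=1 .
\end{equation}

If $x$ is the sum, \eqref{eq:char} says that $(1-\xi^{-1})\sum_{k\le L}p_k\xi^{-k}=0$. The root $\xi=1$ would make $x$ constant, which the mean zero condition excludes. So $|\xi|<\frac12$ by Lemma \ref{lem:dickman}.

If $x$ is the difference, we use that the weights $p_k-p_{k+1}$ in \eqref{eq:char} are positive and sum to $1$. Some $k\ge N$ must then satisfy $|\xi|^{k+1}\le|b(A)|^{s(k)}$. This gives $|\xi|\le|b(A)|^\vartheta$.
\end{proof}

\begin{proposition}\label{prop:net}
\begin{enumerate}[(i)]
\item For every $K$ there is a planar network with $m_1(\cN)>KR(\cN)$.
\item Let $a_1,\dots,a_q>0$ and $\omega=\sum_ja_j\delta_{a_j}/\sum_ja_j$. There are networks $\cN_n$ such that $m_A(\cN_n)/R(\cN_n)\succeq F_\omega(A)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $S=\{1\}$, $q=1$ and $a_1=n=2$. Then $b(1)=0$, so $m_1(\cN)\ge\frac12$. By \eqref{eq:Rnet}, $R(\cN)=4/Z\le4/N$, and we take $N$ large. Each side is a path together with chords to its first vertex. It is therefore planar, and can be drawn with the edge between its two massless vertices on the outer face. The two windows join the ends of these two edges. After reflecting one side if necessary, they do not cross.

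(ii) Take $N=n^2$, and let $S$ consist of the multiples of $n$. Then $s(k)=\lfloor k/n\rfloor\ge(k+1)/(n+1)$ for $k\ge N$. Since $p_k$ is nonincreasing, $\sum_{k\in S}p_k\le Z/n$. By \eqref{eq:Rnet} and Lemma \ref{lem:netgap},
\[
\frac{m_A(\cN_n)}{R(\cN_n)}\ge\frac{An}{2\sum_ja_j}\min\Bigl(\frac12,\ 1-\prod_j|b_{a_j,n}(A)|^{1/(n+1)}\Bigr).
\]
Along any sequence $A_n\to A$, the right side converges in $(0,\infty]$ to
\[
\frac A{2\sum_ja_j}\sum_j\log\left|\frac{A+a_j}{A-a_j}\right|=F_\omega(A).\qedhere
\]
\end{proof}

\subsection{From networks to flows}

Each vertex will become a region stirred by a strong flow, whose $H^1$ eigenfunctions are nearly constant on that region. As in \cite{FLLX}, we obtain the stirring by pushing a model flow forward with a diffeomorphism.

\begin{lemma}\label{lem:stir}
Let $D\subset\Omega$ be open and connected. Let $Q_1,\dots,Q_p\subset D$ be closed cubes of side $\delta$ with disjoint interiors, on each of which $\max\pi\le2\min\pi$. There is a flow $w$ with compact support in $D$ and with the following property. If $\phi\in H^1(\pi)$ and $w\cdot\nabla\phi=i\mu\phi$ on $D$, then for some constant $c$,
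\[
\int_{\bigcup_lQ_l}|\phi-c|^2\,d\pi\le C_d\,\delta^2\,\cE(\phi).
\]
\end{lemma}

\begin{proof}
Choose two disjoint closed balls $B_l,B_l'$ of radius $\delta/8$ in the interior of each $Q_l$. In a small ball in $D$, with center taken as the origin, consider the divergence free field $w_0=\chi(|x|)(-x_2,x_1,0,\dots,0)$. Here $\chi$ is a cutoff equal to $1$ near $0$. In the ball where $w_0$ is a rigid rotation, choose a tiny closed ball $B$ with $p$ disjoint images $O_1B,\dots,O_pB$ under rotations generated by $w_0$. Choose also $p$ disjoint closed balls in $D\setminus\operatorname{supp}w_0$.

The disc theorem \cite[Section 8.3]{Hir} says that two orientation preserving embeddings of a closed $d$-ball into a connected oriented $d$-manifold differ by a compactly supported diffeomorphism. Apply it to one ball at a time, in the complement of the balls already placed. This complement is connected because $d\ge2$. We obtain a diffeomorphism $\Phi$ of $D$ such that $\Phi\circ O_l$ maps $B$ onto $B_l$ by a dilation and a translation, and $\Phi$ maps the other $p$ balls onto the $B_l'$. Then
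\[
w=\frac1\pi\Bigl(\frac{D\Phi\,w_0}{\det D\Phi}\Bigr)\circ\Phi^{-1}
\]
is a flow with compact support in $D$.

If $\mu\ne0$, then $\phi=0$ on every $B_l'$, because $w$ vanishes there. If $\mu=0$, then $\phi\circ\Phi$ is invariant under the rotations, so the Lebesgue averages of $\phi$ over the balls $B_l$ are all equal. In both cases the Poincar\'e inequality in each cube gives the claim.
\end{proof}

\begin{proposition}\label{prop:real}
Let $\cN$ be a network, planar if $d=2$. Let $\gamma\ge0$ be continuous on a compact set $I\subset(0,\infty)$, and suppose that $m_A(\cN)>\gamma(A)R(\cN)$ on $I$. Then there is a compactly supported flow $v$ with $r(v)<\infty$ and $m_A(v)>\gamma(A)r(v)$ on $I$.
\end{proposition}

\begin{proof}
We divide $\Omega$ into tanks, analyze the problem in which the tanks are perfectly stirred, and then add the stirring.

\medskip
\noindent\textbf{Step 1: the partition.}
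The hypothesis survives small changes of the masses. Indeed, \eqref{eq:net} and the flux balance give
\[
\re\lambda=\frac12\sum_{i,j}(AJ_{ij}+C_{ij})|f_i-f_j|^2 .
\]
Let the masses and the amplitudes converge, and take eigenpairs with bounded $\re\lambda$. The eigenvectors are bounded, because they are normalized and the graph is connected. Any limit is nonzero at some vertex of positive mass, and the equation at that vertex shows that $\lambda$ converges along the same subsequence. So the limit is an eigenpair of $\cN$, and the perturbed gaps are $\succeq m_A(\cN)$. The number $R(\cN)$ is continuous in the masses.

Given $\eta>0$, slice a large cube to obtain disjoint closed boxes $K_i$ with dyadic corners and $\pi(K_i)\ge\pi_i-\eta$. For each edge $\{i,j\}$, join $K_i$ to $K_j$ by an arc. We take the arcs disjoint, and meeting the boxes only at their endpoints. This is always possible if $d\ge3$, and it is possible by planarity if $d=2$.

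In a fine dyadic grid, replace the arcs by disjoint chains of cubes in which consecutive cubes share a face. Attach each chain to one of its two boxes. Then attach the remaining cubes one at a time, each to a set with which it shares a face. On $\R^d$ we do this inside a large cube and attach the exterior in one piece.

We obtain a partition of $\Omega$ into unions of cubes $P_i$ with connected interiors. The interface $\Sigma=\bigcup_i\partial P_i$ is compact, and $P_i,P_j$ share a face for every edge $e=\{i,j\}$. As $\eta\to0$ we have $\pi(P_i)\to\pi_i$. So we may assume that $\pi_i=\pi(P_i)>0$. The partition is now fixed, and the constants $C$ below may depend on it.

For each edge $e=\{i,j\}$ choose a common face, and let $\Sigma_e$ be the concentric open $(d-1)$-cube with half the side. Near it use coordinates $(s,y)$, where $s$ is the normal coordinate, negative in $P_i$ and positive in $P_j$. Pipes are directed from $i$ to $j$. We write $e_s$ for the unit normal and $\pi_e(y)=\pi(0,y)$.

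For each pipe choose $0\le\beta_e\in C_c^\infty(\Sigma_e)$ with $\int\beta_e\,dy=J_{ij}$. Multiply the fields $\beta_e(y)e_s$ by a cutoff in $s$ that equals $1$ near $0$, and add them. The divergence of the sum is supported away from $\Sigma$. By the flux balance, it has integral zero over each $P_i$. Since the interior of $P_i$ is connected, this divergence can be removed by a smooth field with compact support in that interior. After dividing by $\pi$, we get a compactly supported flow $v_0$. In a neighborhood of $\Sigma$, it satisfies $\pi v_0=\beta_e(y)e_s$ at the pipes and vanishes elsewhere.

\medskip
\noindent\textbf{Step 2: perfectly stirred tanks.}
For small $\eps>0$ put $\Lambda=\eps^{-3/2}$. The tanks will be separated by walls of thickness $2\eps$. Such walls leak at a rate of order $\eps^{-1}\ll\Lambda$, and their own modes decay at rates of order $\eps^{-2}\gg\Lambda$. At a window $e$ we reduce the half-thickness to
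\[
\tau_e=\frac1{2\Lambda C_{ij}}\int_{\Sigma_e}\pi_e\,dy\ll\eps .
\]
Precisely, the tank $D_i$ consists of the points of $P_i$ at $\ell^\infty$-distance more than $\eps$ from $\Sigma$, together with the points of $P_i$ with $y\in\Sigma_e$ and $\tau_e<|s|\le\eps$ for some window $e$. It is open and connected.

Let $V_\eps$ be the space of $f\in H^1(\pi)$ that equal a constant $f_i$ on each $D_i$. Let $m_A^\eps$ be the infimum of $\re\lambda$ over all $\lambda$ for which some $f\in V_\eps\cap\cX$ with $\|f\|=1$ satisfies
\begin{equation}\label{eq:constr}
\cE(f,g)+A\Lambda\cB_{v_0}(f,g)=\lambda\langle f,g\rangle\qquad\text{for all }g\in V_\eps .
\end{equation}
We claim that
\begin{equation}\label{eq:step2}
m_A^\eps/\Lambda\succeq m_A(\cN)\qquad\text{as }\eps\to0 .
\end{equation}

Given a real vector $x=(x_i)$, we build a test function $g\in V_\eps$ with values $x_i$ on the tanks. Start with the average of $\sum_ix_i\mathbf 1_{P_i}$ over translates of $[-\eps,\eps]^d$. Its gradient is $O(1/\eps)$ and is supported on a set of volume $O(\eps)$. Near each $\Sigma_e$ it is an affine function of $s\in[-\eps,\eps]$. We modify it there as follows.

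\emph{At a window}, let $\tau(y)=\min(\eps,\tau_e+\dist(y,\Sigma_e))$. Let $g$ go affinely from $x_i$ to $x_j$ on $-\tau(y)\le s\le\tau(y)$, and be constant on either side. The part with $y\notin\Sigma_e$ contributes at most $C\int_{y\notin\Sigma_e}dy/\tau(y)\le C/\eps$ to $\cE(g)$. For $y\in\Sigma_e$ and $|s|<\tau_e$,
\begin{equation}\label{eq:Ywin}
\pi\nabla g=\frac{x_j-x_i}{2\tau_e}\,\pi_e(y)\,e_s+O(1).
\end{equation}

\emph{At a pipe}, we use the exponential profile familiar from the Scharfetter--Gummel scheme \cite{SG}:
\[
g=x_j+(x_i-x_j)\theta,\qquad
\theta(s,y)=\frac{\int_s^\eps e^{-p(y)t}\,dt}{\int_{-\eps}^\eps e^{-p(y)t}\,dt},\qquad
p(y)=\frac{A\Lambda\beta_e(y)}{\pi_e(y)} .
\]
Where $\beta_e=0$, this agrees with the original affine function. Direct computation gives $0\le\theta\le1$, $|\partial_s\theta+p\theta|\le1/(2\eps)$ and $|\partial\theta/\partial p|\le2\eps$. For bounded $A$ it follows that $|\nabla_y\theta|+|(\pi-\pi_e)\partial_s\theta|\le C\Lambda\eps\le C/\eps$. Hence, for $y\in\Sigma_e$ and $|s|<\eps$,
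\begin{equation}\label{eq:Ypipe}
\pi\nabla g+A\Lambda\pi v_0\,g=A\Lambda x_j\,\beta_e(y)\,e_s+O(1/\eps).
\end{equation}

For this $g$, the left side of \eqref{eq:constr} is $\int\nabla f\cdot(\pi\nabla g+A\Lambda\pi v_0g)\,dx$. The gradient of $f\in V_\eps$ vanishes on the tanks, and $\partial_sf$ integrates to $f_j-f_i$ across a pipe or a window. The terms other than the main terms of \eqref{eq:Ywin} and \eqref{eq:Ypipe} have $L^2$ norm $O(\eps^{-1/2})$ on the walls. Therefore
\begin{equation}\label{eq:formlimit}
\cE(f,g)+A\Lambda\cB_{v_0}(f,g)=\Lambda\sum_jx_j\sum_i(AJ_{ij}+C_{ij})(f_j-f_i)+O\Bigl(\sqrt{\cE(f)/\eps}\Bigr).
\end{equation}

Now let $\eps\to0$ and $A_\eps\to A$, and take solutions of \eqref{eq:constr} with $\cE(f)=\re\lambda\le C\Lambda$. The error in \eqref{eq:formlimit} is then $o(\Lambda)$. In each grid cube of $P_i$, we have $f=f_i$ except within distance $\eps$ of the boundary of the cube. Only the finitely many cubes touching $\Sigma$ have such an exceptional part. Thus
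\[
\Bigl\|f-\sum_if_i\mathbf 1_{P_i}\Bigr\|^2\le C\eps^2\cE(f)\to0 .
\]
Along a subsequence, $(f_i)$ converges to a vector satisfying the two normalizations in \eqref{eq:net}, and $\langle f,g\rangle\to\sum_j\pi_jf_jx_j$. Divide \eqref{eq:constr} by $\Lambda$. Choosing $x$ so that the last sum is nonzero shows that $\lambda/\Lambda$ converges. General $x$ then shows that its limit is an eigenvalue of $\cN$ at amplitude $A$. This proves \eqref{eq:step2}.

Let $\phi_\eps$ be the test function for $x=\sigma$, minus its mean. It is constant across each pipe. So it does not depend on $A$, and $v_0\cdot\nabla\phi_\eps=0$. By the estimates above,
\[
\cE(\phi_\eps)=4\Lambda\sum_{\text{windows}}C_{ij}+O(1/\eps),\qquad \|\phi_\eps\|^2\to1-\Bigl(\sum_i\pi_i\sigma_i\Bigr)^2 .
\]
Its Rayleigh quotient $R_\eps$ thus satisfies $R_\eps/\Lambda\to R(\cN)$. By \eqref{eq:step2} we can fix $\eps$ such that
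\begin{equation}\label{eq:fixedeps}
m_A^\eps>\gamma(A)R_\eps\qquad\text{for all }A\in I .
\end{equation}

\medskip
\noindent\textbf{Step 3: stirring.}
Exhaust each $D_i$ by compact sets $D_{i,n}$. Cover $D_{i,n}$ by cubes as in Lemma \ref{lem:stir}, of side at most $1/n$. Let $w_n$ be the sum over $i$ of the resulting flows, and set
\[
v_n=\Lambda v_0+M_nw_n .
\]
By Lemma \ref{lem:compact}, we can choose $M_n$ so large that the following holds. For every $A\in[1/n,n]$ and every eigenpair $(\lambda,f)$ for the drift $Av_n$ with $\re\lambda\le n$, there is $\phi\in\cI(w_n)$ with $\cE(\phi)\le n$ and $\|f-\phi\|\le1/n$. By Lemma \ref{lem:stir}, $f$ is then within $Cn^{-1/2}$ of a constant in $L^2(D_{i,n},\pi)$.

Let $A_n\to A$, and let $(\lambda_n,f_n)$ be eigenpairs for the drifts $A_nv_n$ with $\re\lambda_n$ bounded. A subsequence of $f_n$ converges weakly in $H^1(\pi)$ and strongly in $L^2(\pi)$. By the previous paragraph, its limit $f$ lies in $V_\eps\cap\cX$, and $\|f\|=1$. For $g\in V_\eps$ we have $w_n\cdot\nabla g=0$, hence $\cB_{w_n}(f_n,g)=0$. So
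\[
\cE(f_n,g)+A_n\Lambda\cB_{v_0}(f_n,g)=\lambda_n\langle f_n,g\rangle .
\]
Taking $g=f$ shows that $\lambda_n$ converges, and in the limit we obtain \eqref{eq:constr}. Therefore $m_A(v_n)\succeq m_A^\eps$.

Finally, $v_n\cdot\nabla\phi_\eps=0$, so $r(v_n)\le R_\eps$. By \eqref{eq:fixedeps}, the flow $v=v_n$ has the required properties for large $n$.
\end{proof}

\subsection{Unbounded overshoot and sharpness}

\begin{theorem}\label{thm:unbounded}
For every $d\ge2$, every target $\pi$ and every $K>0$, there is a compactly supported flow $v$ with $r(v)<\infty$ and $m_1(v)>Kr(v)$.
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:net}(i) with Proposition \ref{prop:real} for $I=\{1\}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $d\ge3$, let $\pi$ be any target, and let $\omega$ be a probability measure on $[0,\infty)$.
\begin{enumerate}[(i)]
\item Let $\gamma$ be continuous on a compact set $I\subset(0,\infty)$, with $\gamma<F_\omega$ on $I$. Then there is a compactly supported flow with $r(v)<\infty$ and $m_A(v)>\gamma(A)r(v)$ for all $A\in I$.
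\item There are compactly supported flows $v_n$ such that $m_A(v_n)/r(v_n)\to F_\omega(A)$ in $L^1(0,X)$ for every $X>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $F_\omega>0$, we may assume $\gamma\ge0$. The numbers $a_j$ in Proposition \ref{prop:net}(ii) may be repeated, so the measures appearing there are weakly dense. If $\omega_n\to\omega$ weakly, then $F_{\omega_n}\succeq F_\omega$, because $F(A/a)$ is nonnegative and lower semicontinuous in $(A,a)$. We may therefore assume that $\omega$ is one of these measures. Now apply Propositions \ref{prop:net}(ii) and \ref{prop:real}.

(ii) Suppose first that $\omega$ has compact support. The function $F_\omega$ is lower semicontinuous, so it is a strictly increasing limit of continuous functions. By (i) there are flows whose ratios $h_n(A)=m_A(v_n)/r(v_n)$ satisfy $\liminf h_n\ge F_\omega$ pointwise. Dominated convergence gives $\int_0^X(F_\omega-h_n)_+\,dA\to0$. By Theorem \ref{thm:upper}(i), $\int_0^Xh_n\,dA\le X$. Hence, by \eqref{eq:Fbar},
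\[
\limsup_{n\to\infty}\int_0^X|h_n-F_\omega|\,dA\le X-\int_0^XF_\omega\,dA=O(1/X).
\]
The left side is nondecreasing in $X$, so it vanishes for every $X$.

For general $\omega$, let $\omega_k$ be $\omega$ conditioned on $[0,k]$. Since $\overline F\le1$, we have $F_{\omega_k}\to F_\omega$ in $L^1(0,X)$. A diagonal sequence completes the proof.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d\ge3$ and let $\pi$ be any target. With suprema taken over the flows with $r(v)<\infty$,
\[
\sup_v\int_0^\infty\Bigl(\frac{m_A}{r(v)}-1\Bigr)_+\frac{dA}A=\log\sinh y_0,\qquad
\lim_{K\to\infty}e^{2K}\sup_v\int_{\{m_A>Kr(v)\}}\frac{dA}A=8 .
\]
\end{corollary}

\begin{proof}
The upper bounds are Corollary \ref{cor:upper}. The first lower bound follows from Theorem \ref{thm:sharp} with $\omega=\delta_1$. For the second, take $\eta,\delta$ as in \eqref{eq:logpole}, and let $K$ be so large that $l=8e^{-2K-4\eta}\le\delta$. Let $\omega$ be the law of $e^s$, where $s$ has the arcsine distribution on $[0,l]$. By \eqref{eq:logpole} and \eqref{eq:arcsine},
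\[
F_\omega\ge\tfrac12\log(8/l)-\eta=K+\eta\qquad\text{on }I=[1,e^l].
\]
Apply Theorem \ref{thm:sharp}(i) with $\gamma=K$. Then let $K\to\infty$ and $\eta\to0$.
\end{proof}

\begin{remark}
These results concern the decay rate as $t\to\infty$. By Lemma \ref{lem:short}, a large overshoot can only take effect after a transient of length at least of order $1/r(v)$. We have not estimated the energy of our flows.

Two questions remain. The networks in Proposition \ref{prop:net}(ii) are not planar, and we do not know whether the envelope $F_\omega$ is sharp for $d=2$. Also, our flows have large $r(v)$, and Remark \ref{rem:weak} excludes overshoot when $r(v)$ is small. We do not know whether, for a fixed target, $m_1(v)$ can be arbitrarily large while $r(v)$ stays bounded.
\end{remark}

\end{document}
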